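\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\bm}[1]{\boldsymbol{#1}}
\newcommand{\Fr}{{\mathrm{F}}}
\newcommand{\hX}{\hat{\bm X}}
\newcommand{\hU}{\hat{\bm U}}
\newcommand{\hF}{\hat{\bm F}}
\newcommand{\lQ}{\lambda_{Q_1,\max}}
\newcommand{\er}{e_{\mathrm{rand}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf A Short Proof of the Error Bounds for Spectral Embedding with Knowledge Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang, Xia, Ma and Cai proposed a spectral method that uses an external knowledge subspace to embed clinical concepts and patients from a small cohort. They showed that its errors are of no larger order than the error levels of principal component analysis, and can be much smaller. We give a short elementary proof of their concept and patient embedding theorems. The argument uses Weyl's inequality, one matrix identity and a polar decomposition, and its only probabilistic input is the operator norm of the noise. It also proves more. The concept bound holds at a sharper rate, with no gaps between heterogeneous eigenvalues and no minimum signal strength, and the patient bound needs no condition on the spectrum.
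\end{abstract}

\section{Introduction}

Electronic health records for a rare disease describe many clinical concepts but few patients. Embeddings computed from such a cohort alone are noisy, so it is natural to borrow concept embeddings learned in a larger population. The borrowed structure fits the cohort only in part, and a theory of the procedure must say when it helps and when it cannot hurt.

To fix the problem, let $\hX=\bm X+\bm Z\in\mathbb R^{p\times n}$ be a noisy observation of a low-rank matrix $\bm X$, with $p$ concepts and $n\le p$ patients. We are also given a knowledge matrix $\bm W$ whose columns lie close to the column space of $\bm X$. The SENT estimator of \citet{huang2026} keeps $\mathrm{span}(\bm W)$ and finds the remaining directions by principal component analysis (PCA) in its orthogonal complement. Their main result, Theorem~4.2, bounds the error of the concept embeddings, and their Theorem~4.4 carries the bound over to patient embeddings.

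Two features make these bounds delicate. First, each remaining direction is charged according to its own signal strength, whereas the usual $\sin\Theta$ theorems charge every direction at the weakest strength. \citet{huang2026} achieve this by an analysis at the level of eigenvectors, for which they assume a gap between every two consecutive heterogeneous eigenvalues. Second, $\bm W$ is inexact, so part of the shared signal survives the projection. This leaked signal can be comparable to the weakest signal being estimated, and treating it as noise gives too large a bound. Our contributions are as follows.

\begin{itemize}
\item \textbf{One identity for the concept bound.}
We measure the distance from each true direction to the \emph{whole} estimated subspace. A single identity, \eqref{eq:identity}, bounds this distance and handles both features above. No true direction has to be matched with an estimated eigenvector.

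\item \textbf{A direct patient bound.}
We obtain the patient bound from the singular values of the part of the data that the estimator discards. The concept bound is not used, and neither are its hypotheses on the spectrum.

\item \textbf{Fewer assumptions and sharper rates.}
The gaps between heterogeneous eigenvalues, the minimum signal strength and the condition relating two norms of the principal angles are all removed. A ratio of eigenvalues disappears from both rates.
\end{itemize}

The proofs of \citet{huang2026} are in a supplement that was not available to us, so our comparison of methods rests on the description in their main text. We know of no other proof. Their Theorems~4.2 and~4.4 and Corollary~4.3 are stated completely in the main text, and we prove all three at full strength. Their Theorem~4.1 is an informal summary whose noise term and model class are defined only in the supplement. We prove upper and lower bounds of the same form with explicit definitions of our own, which we do not claim to coincide with theirs.

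Section~1.1 discusses earlier work. Sections~2 and~3 recall the model and the estimator. Section~4 states the results, numbered as in \citet{huang2026}, and Section~5 concludes. Supplementary Sections~S1 and~S2, included below, contain the whole proof of the main theorems. Section~S3 gives the lower bound, which is not used elsewhere.

\subsection{Related work}

Estimating a shared subspace and then running PCA in its complement goes back at least to \citet{li2024}, whose analysis uses a single enlarged eigengap. The model, the nonseparability parameter and the plan of summing errors over the heterogeneous directions are taken from \citet{huang2026}. \citet{ma2026} study a different transfer estimator, which penalizes principal angles.

Perturbation bounds for singular subspaces are mostly of two kinds. Block bounds \citep{wedin1972,yu2015,cai2018} involve one gap and do not distinguish strong directions from weak ones. Bounds for a single singular vector, such as Corollary~1 of \citet{cai2018}, need gaps on both sides of its singular value. Our concept bound goes back instead to the residual argument of \citet{davis1970}, applied to one trial vector at a time. This use of residuals is familiar in numerical linear algebra \citep{parlett1998,nakatsukasa2020}. Our patient bound adapts the projection error bounds of \citet{zhang2018} and \citet[Theorem~2]{luo2021} to allow for leaked signal. The polar alignment and the two-point method of Section~S3 are standard; see \citet[Theorem~4]{luo2021} for a similar use of the latter. Our contribution is to show that these elementary devices suffice. None of these perturbation theorems is invoked in the proofs.

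{\bf Notation.} We write $s_1(\bm A)\ge s_2(\bm A)\ge\cdots$ for the singular values of $\bm A$, continued by zeros, and $\|\bm A\|$ and $\|\bm A\|_\Fr$ for its operator and Frobenius norms. The set of $p\times q$ matrices with orthonormal columns is $\mathcal O_{p,q}$, and $\mathcal O_q=\mathcal O_{q,q}$. For $\bm A\in\mathcal O_{p,q}$ and $\bm A'\in\mathcal O_{p,q'}$ with $q'\le q$, we have $\|\sin\Theta(\bm A,\bm A')\|_\Fr=\|(\bm I-\bm A\bm A^\top)\bm A'\|_\Fr$, and likewise for the operator norm. The positive semidefinite order is $\preceq$. Finally, $x\lesssim y$ means $x\le Cy$, where $C$ depends only on the constants in the hypotheses.

\section{Matrix Denoising with a Knowledge Subspace}

\subsection{Model setup}

We observe
\[
\hX=\bm X+\bm Z,\qquad \bm X=\bm U\bm\Lambda^{1/2}\bm V^\top=\bm U\bm F^\top,
\]
with $\bm U\in\mathcal O_{p,r}$, $\bm V\in\mathcal O_{n,r}$, $\bm\Lambda=\diag(\lambda_1,\dots,\lambda_r)$ and $\lambda_1\ge\dots\ge\lambda_r>0$. The targets are the concept embeddings $\bm U$ and the patient embeddings $\bm F$. The knowledge matrix is $\bm W\in\mathcal O_{p,r_W}$. As in Section~4 of \citet{huang2026}, we take $1\le r_W<r$. Put
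\[
k=r-r_W,\qquad \bm P=\bm I-\bm W\bm W^\top .
\]

Let $[\bm Q_1\ \bm Q_2]\in\mathcal O_r$ hold the left singular vectors of $\bm U^\top\bm W$, with the leading $r_W$ of them in $\bm Q_1$. The columns of $\bm U_1=\bm U\bm Q_1$ are the \emph{shared} directions. The columns of $\bm U_2=\bm U\bm Q_2=[\bm u_1,\dots,\bm u_k]$ are the \emph{heterogeneous} directions, and they are orthogonal to $\bm W$. After a rotation of $\bm Q_2$ we may assume that
\begin{equation}\label{eq:U2}
\bm P\bm U_2=\bm U_2,\qquad
\bm U_2^\top\bm X\bm X^\top\bm U_2=\bm Q_2^\top\bm\Lambda\bm Q_2=\diag(\mu_1,\dots,\mu_k),
\end{equation}
where $\mu_1\ge\dots\ge\mu_k>0$. \citet{huang2026} write $\lambda_{Q_2,j}$ for $\mu_j$.

\subsection{Subspace distance, nonseparability, and leakage}

The subspace distances are $\gamma=\|\sin\Theta(\bm U,\bm W)\|$ and $\gamma_\Fr=\|\sin\Theta(\bm U,\bm W)\|_\Fr$. The matrix $\bm U_1^\top\bm P\bm U_1$ is diagonal with entries $1-s_i(\bm U^\top\bm W)^2$, so
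\[
\gamma=\|\bm P\bm U_1\|,\qquad \gamma_\Fr=\|\bm P\bm U_1\|_\Fr .
\]
The nonseparability parameter is $\delta=\|\bm Q_1^\top\bm\Lambda\bm Q_2\|$. We also set
\[
\lQ=\|\bm Q_1^\top\bm\Lambda\bm Q_1\|=\|\bm U_1^\top\bm X\|^2,\qquad
b=\gamma\sqrt{\lQ},\qquad D=\mu_k-b^2 .
\]

The projected signal is a matrix of rank $k$ plus a \emph{leakage} term:
\begin{equation}\label{eq:split}
\bm P\bm X=\bm U_2\bm U_2^\top\bm X+\bm B,\qquad \bm B=(\bm P\bm U_1)(\bm U_1^\top\bm X).
\end{equation}
From this factorization and $\bm B\bm X^\top\bm U_2=(\bm P\bm U_1)(\bm Q_1^\top\bm\Lambda\bm Q_2)$, we read off
\begin{equation}\label{eq:B}
\|\bm B\|\le b,\qquad \|\bm B\|_\Fr\le\gamma_\Fr\sqrt{\lQ},\qquad \|\bm B\bm X^\top\bm U_2\|_\Fr\le\gamma_\Fr\delta .
\end{equation}

\section{The SENT Estimator}

\subsection{Step I: Transferable knowledge}

Let $\varepsilon_0$ be the error level of ordinary PCA for $\bm U$, and let $\varepsilon_{\mathrm{patient}}$ be its relative error level for $\bm F$. The first step of SENT discards the knowledge directions that are too far from $\mathrm{span}(\bm U)$. The theorems of \citet{huang2026} concern the population output $\bm W$ of this step. By construction it is \emph{transferable}, which means that $\gamma_\Fr\le c_W\varepsilon_0$ for a constant $c_W$. We need nothing else about Step~I, and in our proofs $\varepsilon_0$ and $\varepsilon_{\mathrm{patient}}$ may be any positive numbers.

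\subsection{Step II: Embedding estimation}

Let $\bm W_\perp$ be an orthonormal basis of $\mathrm{span}(\bm W)^\perp$. Let $\hat{\bm\Omega}_w\in\mathcal O_{r_W}$ be an eigenbasis of $\bm W^\top\hX\hX^\top\bm W$. Let $\hat{\bm\Omega}_{w^\perp}$ hold the leading $k$ eigenvectors of $\bm W_\perp^\top\hX\hX^\top\bm W_\perp$, with ties broken arbitrarily. The estimators are
\[
\hU=[\bm W\hat{\bm\Omega}_w\ \ \bm W_\perp\hat{\bm\Omega}_{w^\perp}],\qquad \hF=\hX^\top\hU .
\]
We work with the residual projector $\bm R=\bm I-\hU\hU^\top$. Because $\hat{\bm\Omega}_w$ is square, $\bm P-\bm R$ projects onto the leading $k$ left singular vectors of $\bm P\hX$, and $\bm R$ projects onto the other left singular vectors in $\mathrm{span}(\bm W_\perp)$. Hence
\begin{equation}\label{eq:R}
\bm R\bm P=\bm R,\qquad
\bm R\hX\hX^\top(\bm P-\bm R)=\bm 0,\qquad
s_i(\bm R\hX)=s_{k+i}(\bm P\hX)\quad(i\ge1).
\end{equation}

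\section{Theoretical Results}

\subsection{Deterministic bounds}

When $D>0$, define
\[
e_\delta=\frac{\delta\gamma_\Fr}{D},\qquad
\er=2\|\bm P\bm Z\|\Big(\sum_{j=1}^k\frac1{(\sqrt{\mu_j}-b)^2}\Big)^{1/2}.
\]
The first quantity is the mixing bias of \citet{huang2026}, and the second is our noise term.

\begin{theorem}[Deterministic embedding bounds]\label{thm:det}
Let $\bm Z$ be arbitrary. If $D>0$, then
\begin{equation}\label{eq:detU}
\frac1{\sqrt2}\inf_{\bm O\in\mathcal O_r}\|\hU-\bm U\bm O\|_\Fr
\le\|\sin\Theta(\hU,\bm U)\|_\Fr
\le\gamma_\Fr+\min\big(e_\delta+\er,\sqrt k\big).
\end{equation}
Whatever the sign of $D$,
\begin{equation}\label{eq:detF}
\inf_{\bm O\in\mathcal O_r}\|\hF-\bm F\bm O\|_\Fr\le\gamma_\Fr\sqrt{\lQ}+3\sqrt r\,\|\bm Z\| .
\end{equation}
\end{theorem}

Together with the trivial bound $\sqrt r$, inequality \eqref{eq:detU} gives the three-term decomposition in Theorem~4.1 of \citet{huang2026}. The coefficient of $e_\delta$ is $1$ in place of $4/3$, and the condition is $D>0$ in place of $D>2\gamma\delta$. Proposition~\ref{prop:lower} gives a matching minimax lower bound when $p\ge2r$.

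\subsection{Statistical convergence of the embeddings}

We now take $n\le p$, which is the standing regime in Section~4.2 of \citet{huang2026}.

\begin{assumption}[Sub-Gaussian noise]\label{as:Z}
We have $\bm Z=\bm\Sigma_z^{1/2}\bm E$ with $\|\bm\Sigma_z\|\le\sigma^2$. The entries of $\bm E\in\mathbb R^{p\times n}$ are independent and centered, with $\|E_{ij}\|_{\psi_2}\le\phi^2$. Here $\sigma$ and $\phi$ are constants.
\end{assumption}

\begin{assumption}[Separation from the leakage]\label{as:gap}
There are constants $c_0\in(0,1)$ and $C_\delta>0$ such that $b^2\le(1-c_0)\mu_k$ and $D\ge C_\delta\delta$.
\end{assumption}

The stochastic error terms of \citet{huang2026} are
\[
\varepsilon_{W^\perp}^2=\sum_{j=1}^k\frac{p\mu_1+np}{\mu_j^2},\qquad
\varepsilon_{F,W}^2=\frac{r_Wp}{\lambda_1}+\sum_{j=1}^k\frac{p\mu_1+np}{\mu_j\lambda_1}.
\]

\begin{theorem}[Concept embedding error]\label{thm:U}
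Under Assumptions~\ref{as:Z} and~\ref{as:gap}, with probability at least $1-2e^{-p}$,
\begin{equation}\label{eq:statU}
\inf_{\bm O\in\mathcal O_r}\|\hU-\bm U\bm O\|_\Fr^2\lesssim\gamma_\Fr^2+\sum_{j=1}^k\frac p{\mu_j}.
\end{equation}
If also $\bm W$ is transferable and $\varepsilon_{W^\perp}^2\lesssim\varepsilon_0^2$, then on the same event
\begin{equation}\label{eq:mainU}
\inf_{\bm O\in\mathcal O_r}\|\hU-\bm U\bm O\|_\Fr^2\lesssim\min\big(\gamma_\Fr^2+\varepsilon_{W^\perp}^2,\ \varepsilon_0^2\big).
\end{equation}
\end{theorem}

Inequality \eqref{eq:mainU} is the conclusion of Theorem~4.2 of \citet{huang2026}, and each of our hypotheses is among theirs. In particular, $b^2\le(1-c_0)\mu_k$ is the case $j=k$ of their Assumption~2. They assume in addition that
\[
\mu_{j+1}\le(1-c_0)\mu_j\ \ (j<k),\qquad \mu_j\gtrsim\sqrt{np}+p,\qquad \gamma_\Fr\asymp\sqrt r\,\gamma,
\]
and that $C_\delta$ is sufficiently large. Their failure probability is $Cke^{-cp}$.

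\begin{remark}
The $j$th term of $\varepsilon_{W^\perp}^2$ is $(\mu_1+n)/\mu_j$ times the $j$th term of the sum in \eqref{eq:statU}. For example, take $n=p$, $k=2$, $\mu_1=p^2$ and $\mu_2=p^{3/2}$. Then $\varepsilon_{W^\perp}^2\ge1$, while $\sum_jp/\mu_j\le2p^{-1/2}$.
\end{remark}

Since repeated eigenvalues are allowed, Corollary~4.3 of \citet{huang2026} follows by substitution.

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:Z} and~\ref{as:gap} hold, and let $0<\alpha<1$. Suppose that $k\lesssim p^\alpha$, that $\mu_j\gtrsim np^{1+\alpha/2}$ for $j<k$, that $\mu_k\gtrsim np$, and that $\gamma_\Fr^2\lesssim p^{\alpha/2}/n$. Then, with probability at least $1-2e^{-p}$,
\[
\inf_{\bm O\in\mathcal O_r}\|\hU-\bm U\bm O\|_\Fr^2\lesssim p^{\alpha/2}/n .
\]
\end{corollary}

A block bound of order $kp/\mu_k$ would give only $p^\alpha/n$ here. We turn to the patient embeddings, for which Assumption~\ref{as:gap} is not needed.

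\begin{theorem}[Patient embedding error]\label{thm:F}
Under Assumption~\ref{as:Z}, with probability at least $1-2e^{-p}$,
\begin{equation}\label{eq:statF}
\inf_{\bm O\in\mathcal O_r}\|\hF-\bm F\bm O\|_\Fr^2\lesssim\lQ\gamma_\Fr^2+rp .
\end{equation}
If also $\bm W$ is transferable and $\varepsilon_0^2+rp/\lambda_1\lesssim\varepsilon_{\mathrm{patient}}^2$, then on the same event
\begin{equation}\label{eq:mainF}
\inf_{\bm O\in\mathcal O_r}\frac{\|\hF-\bm F\bm O\|_\Fr^2}{\|\bm F\|_\Fr^2}
\lesssim\min\Big(\frac{\lQ}{\lambda_1}\gamma_\Fr^2+\varepsilon_{F,W}^2,\ \varepsilon_{\mathrm{patient}}^2\Big).
\end{equation}
\end{theorem}

Inequality \eqref{eq:mainF} is the conclusion of Theorem~4.4 of \citet{huang2026}, where it is stated under all the hypotheses of their Theorem~4.2 as well.

\section{Conclusion and Discussion}

The guarantees for SENT follow from the three properties \eqref{eq:R} of its residual projector. Rotations inside the estimated subspace do not change this projector, which explains why gaps between heterogeneous eigenvalues play no role. Randomness enters only through the event $\|\bm Z\|\lesssim\sqrt p$, so the rates hold for any noise that satisfies this bound. The event does not involve $\bm W$. The bounds therefore also apply to a knowledge matrix selected from the same data, whenever the selected matrix meets the hypotheses.

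\bigskip
\begin{center}{\Large\bf Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

We quote two textbook results. The first is Weyl's inequality \citep[Theorem~3.3.16]{horn1991}: for matrices of equal size,
\[
s_{i+l}(\bm A+\bm A')\le s_i(\bm A)+s_{l+1}(\bm A')\qquad(i\ge1,\ l\ge0).
\]
The second is Theorem~4.4.5 of \citet{vershynin2018}. If $\bm E\in\mathbb R^{p\times n}$ has independent centered entries with $\|E_{ij}\|_{\psi_2}\le K$, then for an absolute constant $C$ and every $t>0$,
\begin{equation}\label{eq:norm}
\mathbb P\big(\|\bm E\|\le CK(\sqrt p+\sqrt n+t)\big)\ge1-2e^{-t^2}.
\end{equation}

\section{Proof of Theorem~\ref{thm:det}}

Put $z=\|\bm P\bm Z\|$, so that $\|\bm R\bm Z\|\le z$. By \eqref{eq:split}, $\bm P\hX$ differs from $\bm B+\bm P\bm Z$ by a matrix of rank $k$. Thus \eqref{eq:R} and Weyl's inequality give
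\begin{equation}\label{eq:weyl}
s_i(\bm R\hX)=s_{k+i}(\bm P\hX)\le s_i(\bm B)+z,\qquad\text{and in particular}\quad\|\bm R\hX\|\le b+z .
\end{equation}

\paragraph{The subspace bound.}
Suppose $D>0$ and fix $j\le k$. Since $\bm P\bm u_j=\bm u_j$, \eqref{eq:R} gives $\bm R\hX\hX^\top\bm R\bm u_j=\bm R\hX\hX^\top\bm u_j$. On the right, expand $\hX\hX^\top=\bm X\bm X^\top+\bm Z\bm X^\top+\hX\bm Z^\top$. By \eqref{eq:U2} and \eqref{eq:split} we have $\bm P\bm X\bm X^\top\bm u_j=\mu_j\bm u_j+\bm B\bm X^\top\bm u_j$, and so
\begin{equation}\label{eq:identity}
\mu_j\bm R\bm u_j=(\bm R\hX)(\bm R\hX)^\top\bm R\bm u_j-\bm R\bm B\bm X^\top\bm u_j-\bm R\bm Z\bm X^\top\bm u_j-\bm R\hX\bm Z^\top\bm u_j .
\end{equation}
Write $x_j=\|\bm R\bm u_j\|$ and $m_j=\|\bm B\bm X^\top\bm u_j\|$. We take norms, using \eqref{eq:weyl}, $\|\bm X^\top\bm u_j\|=\sqrt{\mu_j}$ and $\|\bm Z^\top\bm u_j\|\le z$:
\[
\mu_jx_j\le(b+z)^2x_j+m_j+z\sqrt{\mu_j}+(b+z)z .
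\]
As $x_j\le1$, this implies $(\mu_j-b^2)x_j\le m_j+z(\sqrt{\mu_j}+3b+2z)$. If $2z\le\sqrt{\mu_j}-b$, the last bracket is at most $2(\sqrt{\mu_j}+b)$. Dividing by $\mu_j-b^2\ge D$ then gives
\begin{equation}\label{eq:column}
x_j\le\frac{m_j}{D}+\frac{2z}{\sqrt{\mu_j}-b}.
\end{equation}
If $2z>\sqrt{\mu_j}-b$, then \eqref{eq:column} holds because $x_j\le1$.

By \eqref{eq:B}, $\sum_jm_j^2\le\gamma_\Fr^2\delta^2$. The triangle inequality in $\mathbb R^k$ therefore gives $\|\bm R\bm U_2\|_\Fr\le e_\delta+\er$. We also have $\|\bm R\bm U_2\|_\Fr\le\sqrt k$ and $\|\bm R\bm U_1\|_\Fr\le\|\bm P\bm U_1\|_\Fr=\gamma_\Fr$. Since $\|\sin\Theta(\hU,\bm U)\|_\Fr=\|\bm R\bm U\|_\Fr\le\|\bm R\bm U_1\|_\Fr+\|\bm R\bm U_2\|_\Fr$, the second inequality in \eqref{eq:detU} follows.

\paragraph{Alignment.}
From here on $D$ is arbitrary. Take a polar decomposition $\bm U^\top\hU=\bm H\bm O$, with $\bm 0\preceq\bm H\preceq\bm I$ and $\bm O\in\mathcal O_r$. Then
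\begin{equation}\label{eq:polar}
(\bm I-\bm H)^2\preceq\bm I-\bm H\preceq\bm I-\bm H^2=\bm U^\top\bm R\bm U .
\end{equation}
Hence $\|\hU-\bm U\bm O\|_\Fr^2=2\tr(\bm I-\bm H)\le2\|\bm R\bm U\|_\Fr^2$, which completes the proof of \eqref{eq:detU}.

\paragraph{The patient bound.}
We have $\hF-\bm F\bm O=\bm F(\bm H-\bm I)\bm O+\bm Z^\top\hU$. The second term has Frobenius norm at most $\sqrt r\|\bm Z\|$. By \eqref{eq:polar}, the first has Frobenius norm at most $\|\bm R\bm U\bm F^\top\|_\Fr=\|\bm R\bm X\|_\Fr$. The matrix $\bm R\bm X=\bm R\hX-\bm R\bm Z$ has rank at most $r$, and $s_i(\bm R\bm X)\le s_i(\bm B)+2z$ by \eqref{eq:weyl} and Weyl's inequality. Therefore $\|\bm R\bm X\|_\Fr\le\|\bm B\|_\Fr+2\sqrt r\,z$, and \eqref{eq:detF} follows from \eqref{eq:B}. \qed

\section{Proofs of the Statistical Bounds}

Apply \eqref{eq:norm} with $t=\sqrt p$. Since $n\le p$, we have $\|\bm Z\|\le3C\sigma\phi^2\sqrt p$ with probability at least $1-2e^{-p}$. We work on this event.

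\begin{proof}[Proof of Theorem~\ref{thm:U} and Corollary~\ref{cor}]
Assumption~\ref{as:gap} gives $D>0$, $e_\delta\le\gamma_\Fr/C_\delta$ and $\sqrt{\mu_j}-b\ge c_0\sqrt{\mu_j}/2$. Thus $\er^2\lesssim\sum_jp/\mu_j$, and \eqref{eq:detU} gives \eqref{eq:statU}. Because $\mu_j\le\mu_1$, we have $\sum_jp/\mu_j\le\varepsilon_{W^\perp}^2$. The additional hypotheses give $\gamma_\Fr^2+\varepsilon_{W^\perp}^2\lesssim\varepsilon_0^2$, and \eqref{eq:mainU} follows. In the setting of the corollary, $\sum_jp/\mu_j\lesssim p^\alpha/(np^{\alpha/2})+1/n\lesssim p^{\alpha/2}/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:F}]
Squaring \eqref{eq:detF} gives \eqref{eq:statF}. As $\|\bm F\|_\Fr^2\ge\lambda_1$, the left side of \eqref{eq:mainF} is at most a constant times $(\lQ/\lambda_1)\gamma_\Fr^2+rp/\lambda_1$. The first bound in \eqref{eq:mainF} follows because $\mu_j\le\mu_1$ implies $rp/\lambda_1\le\varepsilon_{F,W}^2$. The second follows from $\lQ\le\lambda_1$, $\gamma_\Fr\le c_W\varepsilon_0$ and the hypothesis on $\varepsilon_{\mathrm{patient}}$.
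\end{proof}

\section{A Matching Deterministic Lower Bound}

Fix $\bm W$. Let $\mathcal G(g,a,e)$ be the set of pairs $(\bm X,\bm Z)$ such that $\bm X$ has rank $r$ and
\[
D>2\gamma\delta,\qquad\gamma_\Fr\le g,\qquad e_\delta\le a,\qquad\er\le e .
\]
Every such pair has $\gamma_\Fr\le\sqrt{r_W}\,\gamma\le\sqrt{r_W}$ and hence $e_\delta\le\sqrt{r_W}/2$. There is thus no loss in taking $g,a\le\sqrt{r_W}$.

\begin{proposition}\label{prop:lower}
Let $p\ge2r$, $n\ge r$, $0<g\le\sqrt{r_W}$, $0\le a\le\sqrt{r_W}$ and $e\ge0$. Every estimator $\tilde{\bm U}=\tilde{\bm U}(\hX,\bm W)\in\mathcal O_{p,r}$ satisfies
\[
\sup_{\mathcal G(g,a,e)}\|\sin\Theta(\tilde{\bm U},\bm U)\|_\Fr\ge\frac1{12}\max\big\{g,\ \min(a+e,\sqrt k)\big\}.
\]
\end{proposition}

\begin{proof}
For each of $g$, $e$ and $a$ we construct two signals $\bm X_\pm$ and one observation $\hX$ such that both pairs $(\bm X_\pm,\hX-\bm X_\pm)$ lie in the class. The loss is a metric on subspaces, so any estimator errs by at least $d/2$ on one of the two pairs, where $d=\|\sin\Theta(\bm U_+,\bm U_-)\|_\Fr$.

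Let $\bm w_1,\dots,\bm w_{r_W}$ be the columns of $\bm W$. As $p\ge2r$, there are orthonormal vectors $\bm h_1,\dots,\bm h_k,\bm c_1,\dots,\bm c_r$ orthogonal to $\bm W$. Define $\theta\in(0,\pi/6]$ by $\sin\theta=g/(2\sqrt{r_W})$. We list $r$ columns of each signal; the others are zero.

\emph{Subspace distance.} Take the columns $\pm\cos\theta\,\bm w_i+\sin\theta\,\bm c_i$ for $i\le r_W$ and $\bm h_j$ for $j\le k$. Let $\hX=\bm P\bm X_+=\bm P\bm X_-$. Then $\gamma_\Fr=g/2$, $\delta=\er=0$ and $D=\cos^2\theta$, while $d=\sqrt{r_W}\sin2\theta\ge g/2$.

\emph{Noise.} Define $t\in[0,\pi/6]$ by $\sin t=\min(e,\sqrt k)/(2\sqrt k)$. Take the columns $\bm w_i$ for $i\le r_W$ and $\cos t\,\bm h_j\pm\sin t\,\bm c_j$ for $j\le k$. Let $\hX=(\bm X_++\bm X_-)/2$. Then $\gamma=\delta=0$, $D=1$ and $\er=2\sqrt k\sin t\le e$, while $d=\sqrt k\sin2t\ge\min(e,\sqrt k)/2$.

\emph{Mixing.} Let $m=\min(k,r_W)$, and now define $t\in[0,\pi/4)$ by $\tan2t=\min(a,\sqrt k)/(2\sqrt m)\le1/2$. For $j\le m$ put
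\[
\bm u_j^\pm=\cos t\,\bm h_j\pm\sin t\,\bm c_j,\qquad
\bm v_j^\pm=\cos t\,\bm c_j\mp\sin t\,\bm h_j,\qquad
\bm y_j^\pm=\cos\theta\,\bm w_j+\sin\theta\,\bm v_j^\pm .
\]
Take the columns
\[
\cos t\,\bm u_j^\pm\mp\frac{\sin t}{\sin\theta}\,\bm y_j^\pm
\qquad\text{and}\qquad
\frac12\Big(\pm\sin t\,\bm u_j^\pm+\frac{\cos t}{\sin\theta}\,\bm y_j^\pm\Big)\qquad(j\le m),
\]
together with $\bm h_j$ for $m<j\le k$ and $\bm w_j/2$ for $m<j\le r_W$. For either sign, $\bm P$ maps the displayed columns to $\bm h_j$ and $\bm c_j/2$. We may therefore take $\hX=\bm P\bm X_+=\bm P\bm X_-$, which gives $\er=0$.

Each $\bm u_j^\pm$ is heterogeneous and each $\bm y_j^\pm$ is shared. On their span, $\bm X_\pm\bm X_\pm^\top$ has the matrix
\[
\begin{bmatrix}
\cos^2t+\frac14\sin^2t&\mp\frac38\sin2t/\sin\theta\\[2pt]
\mp\frac38\sin2t/\sin\theta&(\sin^2t+\frac14\cos^2t)/\sin^2\theta
\end{bmatrix}.
\]
The first diagonal entry is at most $1$ and the second is at least $1/4$, so they equal $\mu_k$ and $\lQ$. Hence $\gamma=\sin\theta$ and
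\[
\gamma_\Fr=\sqrt m\sin\theta\le g,\qquad
D=\tfrac34\cos2t>\tfrac34\sin2t=2\gamma\delta,\qquad
e_\delta=\tfrac12\sqrt m\tan2t\le a .
\]
The unit vector $\cos\theta\,\bm v_j^--\sin\theta\,\bm w_j$ is orthogonal to $\mathrm{span}(\bm U_-)$, and its inner product with $\bm u_j^+$ is $\cos\theta\sin2t$. Since $\cos\theta\ge\sqrt3/2$ and $\cos2t\ge2/\sqrt5$, we obtain $d\ge\sqrt m\cos\theta\sin2t\ge\min(a,\sqrt k)/3$.

The three constructions show that the supremum is at least $\frac16\max\{g,\min(e,\sqrt k),\min(a,\sqrt k)\}$. The result follows because $\min(a+e,\sqrt k)\le\min(a,\sqrt k)+\min(e,\sqrt k)$.
\end{proof}

\end{document}
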